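# THE ROUND COMPLEXITY OF STRING-AVERAGING SCHEMES FOR THE MULTIPLE-SETS SPLIT EQUALITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far string-averaging schemes for the consistent multiple-sets split equality problem (MSSEP) can be accelerated. We consider methods that work in $R$ rounds. Within a round they form and average any number of strings of at most $L\ge3$ relaxed projections, coupling steps and preassigned translations. Between rounds they may carry out any deterministic or random computation. For three or more sets in $\ell^2$, operators of norm at most one and relaxation parameters in $[0,2]$, the optimal worst-case residual, relative to the initial distance, has the exact order $1/(R\sqrt L)$. For affine sets, in contrast, a single round gives $O(1/L)$. Under an error bound with constant $\kappa\ge c\sqrt L$, the optimal number of rounds for a small relative error $\varepsilon$ has the order $(\kappa/\sqrt L)\log(1/\varepsilon)$. The upper bounds come from a new string-averaging scheme that does not use the operator norms. The lower bounds persist for relaxation parameters up to any $\Lambda>2$ when there are at least $2\Lambda^3+3$ sets.

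**Key words:** Hilbert space · Metric projection · String averaging · Acceleration · Lower complexity bound.

**2020 AMS Mathematics Classification:** 47J25, 47H09, 90C25, 90C60.

## 1. Introduction

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded and linear. The sets $C_1,\dots,C_N\subseteq H_1$ and $Q_1,\dots,Q_M\subseteq H_2$ are closed and convex, with $N,M\ge1$. The MSSEP asks for a point $z=[x,y]$ of $H=H_1\times H_2$ with

$$x\in\bigcap_{i=1}^N C_i,\qquad y\in\bigcap_{j=1}^M Q_j,\qquad Ax=By.\tag{1.1}$$

Its solution set $\Gamma$ is supposed to be nonempty. We put $Gz=Ax-By$, write $d$ for distance, and measure infeasibility by the residual

$$r(z)=\Big(\frac1N\sum_{i=1}^N d(x,C_i)^2+\frac1M\sum_{j=1}^M d(y,Q_j)^2+\|Gz\|^2\Big)^{1/2}.$$

The case $B=I$ is the multiple-sets split feasibility problem of Censor et al. [2]. For $N=M=1$, Byrne and Moudafi [3] studied the iteration $z^{k+1}=P_{C_1\times Q_1}(z^k-\gamma_kG^*Gz^k)$. Dong, He and Zhao [4] freed it from the operator norms by step sizes of the form

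$$\gamma_k=\frac{\rho_k\|Gz^k\|^2}{2\|G^*Gz^k\|^2},\qquad 0<\rho_k<4.\tag{1.2}$$

For general $N$ and $M$, Anh and Ha [1] combined a safeguarded form of (1.2) with the string averaging of Censor, Elfving and Herman [5]. Their scheme is

$$z^{k+1}=\mathcal P(z^k-\gamma_kG^*Gz^k),\qquad \mathcal P[x,y]=[\mathcal P_1x,\mathcal P_2y],\tag{1.3}$$

where $\mathcal P_1$ and $\mathcal P_2$ are convex combinations of products of the $P_{C_i}$ and of the $P_{Q_j}$. They studied its convergence and compared several choices of strings numerically.

Sharp rates are known for particular schemes. Reich and Zalas [6] treated simultaneous projections onto subspaces. Fält and Giselsson [7] showed that, for two subspaces, relaxation parameters close to $2$ greatly improve on alternating projections. Strings of reflections were introduced by Censor and Mansour [8].

A projection operator, however, is often placed inside an outer procedure, such as a line search [9], conjugate gradients [10], vector extrapolation [11] or momentum. This raises the following question. What is the best that can be achieved with $R$ outer steps and strings of length $L$, when the strings, weights, relaxations and outer procedure are all free?

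For bounded $L$ the answer is the classical order $1/R$ [12–14]. For large $L$, counting sequential oracle calls, as in [15], gives only a lower bound of order $1/(RL)$. The bounds known to us that distinguish $R$ from $L$ in distributed optimization use a division of the data among the processors [16], or noise in the oracle [17]. Neither is present here, since every string may visit every set and all projections are exact.

The purpose of this paper is to answer the question. For $N+M\ge3$, relaxation parameters in $[0,2]$, $L\ge3$ and $\|A\|,\|B\|\le1$, we show that the optimal worst-case residual in $\ell^2$, starting from the origin, has the order

$$\frac{d(0,\Gamma)}{R\sqrt L},$$

with absolute constants. Thus $L$ steps along strings are worth only $\sqrt L$ outer steps, however their results are processed. We also find the optimal linear rate under an error bound with constant at least of order $\sqrt L$. When there are enough sets, we extend both results to any bounded range of relaxation parameters. The obstruction is nonlinear: affine sets cannot exhibit it.

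Our upper bound rests on the proximal method of multipliers [18]. Corrections that stay fixed during many inner steps also appear in distributed optimization [19], and the order obtained is that of Güler's accelerated proximal method [20] with parameter $L$.

For the lower bound we borrow the chain of hidden coordinates from [12, 13], and its division into odd and even links with inactive zones from [14, 16]. Two further ingredients are, to our knowledge, new. The first is a family of cones that prevents over-relaxation from building up momentum. The second is a decoy inequality that conceals each link of the chain for a whole round, however large the queried points are.

The paper is arranged as follows. Section 2 defines the class of methods. Section 3 presents the scheme that attains the upper bound. The cones are constructed in Section 4, and the lower bound is proved in Section 5. Section 6 gives two examples concerning its hypotheses.

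## 2. Preliminaries

For a nonempty closed convex set $\Omega$ and $\lambda\ge0$, put $P^\lambda_\Omega=I+\lambda(P_\Omega-I)$.

**Lemma 2.1** (see [21]) *The following hold for every point $u$.*

(i) *$\langle u-P_\Omega u,P_\Omega u-p\rangle\ge0$ for all $p\in\Omega$.*

(ii) *$P^2_\Omega$ is nonexpansive. Hence $P_\Omega^\lambda$ is Lipschitz with constant $\max\{1,\lambda-1\}$.*

(iii) *If $\Omega+a\subseteq\Omega$, then $\langle a,P_\Omega u\rangle\ge\langle a,u\rangle$.*

(iv) *If $\Omega'\subseteq\Omega$ is closed and convex and $P_\Omega u\in\Omega'$, then $P_{\Omega'}u=P_\Omega u$.*

Here (iii) is (i) with $p=P_\Omega u+a$.

**Definition 2.1** Let $\Lambda\ge1$, and let $Z\subset H$ be finite and nonempty. An *elementary step* takes $z=[x,y]$ to one of the following points:

(s1) $[P^\lambda_{C_i}x,P^{\lambda'}_{Q_j}y]$, with any $i,j$ and $\lambda,\lambda'\in[0,\Lambda]$;

(s2) $z-\gamma G^*Gz$, with $\gamma\ge0$ and $\gamma\|G^*Gz\|^2\le2\|Gz\|^2$;

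(s3) $z+v$, with $v\in Z$.

Put $X_0(Z)=\operatorname{conv}Z$. Let $X_{l+1}(Z)$ be the convex hull of all points obtained from $X_l(Z)$ by one elementary step.

These sets increase with $l$. Step (s2) includes (1.2) and all step sizes in $[0,2/\|G\|^2]$.

**Definition 2.2** An *$(R,L,\Lambda)$-method* is given $A$ and $B$ and works in $R$ rounds. In each round it chooses a finite nonempty set $Z\subset H$. It is then told $P_{C_i}x$ and $P_{Q_j}y$ for all $i,j$ and all $[x,y]\in X_L(Z)$. After the last round it returns a point $\hat z\in H$.

Each set $Z$, and the point $\hat z$, may depend in any way on the earlier answers and on a random seed. We require only that they be measurable functions of the seed for each fixed problem.

We call $L$ the *depth* of a round. The number of strings is not limited. Their indices, relaxations and weights may be chosen adaptively, and averages may be nested. For example, consecutive iterations of (1.3), of its Halpern variant in [1], or of the schemes in [8] fit into one round as long as their total depth is at most $L$. Any other operation, such as an inertial step or a projection onto an intersection of cuts, may be performed between rounds.

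We put $d_0=d(0,\Gamma)$. Problem (1.1) is called *$\kappa$-regular* if $d(z,\Gamma)\le\kappa\,r(z)$ for all $z\in H$.

## 3. A string-averaging scheme with frozen multipliers for the MSSEP

Take finitely many strings $(S_{t,1},\dots,S_{t,\ell})$ with weights $\beta_t>0$, $\sum_t\beta_t=1$. Each $S_{t,l}$ is a product $C\times Q$, where $C$ is $H_1$ or some $C_i$, and $Q$ is $H_2$ or some $Q_j$. The mapping $\mathcal P$ in (1.3) has this form: pair its two families of strings, multiply the weights, and pad the shorter strings.

We assume that every set occurs. Fix $\omega\in(0,1]$ such that the strings containing any given $C_i$ have total weight at least $\omega/N$, and those containing any given $Q_j$ have total weight at least $\omega/M$. The simultaneous choice consists of all the sets $C_i\times Q_j$ with equal weights, and has $\ell=\omega=1$.

Let $\mathbf H$ be the space of arrays $\mathbf u=(u_{t,l})$ of points of $H$, with $\|\mathbf u\|^2=\sum_t\beta_t\sum_{l=1}^\ell\|u_{t,l}\|^2$. Define linear mappings $E:\mathbf H\to H$ and $\mathbf D:\mathbf H\to\mathbf H\times H_3$ by

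$$E\mathbf u=\sum_t\beta_tu_{t,\ell},\qquad \mathbf D\mathbf u=\big((u_{t,l}-E\mathbf u)_{t,l},\ GE\mathbf u\big).$$

Given a multiplier $\mu\in\mathbf H\times H_3$, put $(s_{t,l})=\mathbf D^*\mu$. A *sweep* takes $z$ to $z^+$ by

$$u_{t,0}=z,\qquad u_{t,l}=P_{S_{t,l}}(u_{t,l-1}-s_{t,l}),\qquad v=E\mathbf u,\qquad z^+=v-\gamma G^*Gv.\tag{3.1}$$

Here $\gamma=\|Gv\|^2/\|G^*Gv\|^2$, with $\gamma=0$ if $Gv=0$. A sweep has depth $2\ell+1$. We record the number

$$\Delta=\sum_t\beta_t\sum_{l=1}^\ell\|u_{t,l}-u_{t,l-1}\|^2+\gamma\|Gv\|^2 .$$

**Lemma 3.1** *Put $\chi=\max\{4\ell^2,\|G\|^2\}$. For every $p\in\Gamma$,*

$$\|z^+-p\|^2\le\|z-p\|^2-\Delta-2\langle\mu,\mathbf D\mathbf u\rangle\qquad\text{and}\qquad\|\mathbf D\mathbf u\|^2\le\chi\Delta .$$

*Proof.* By Lemma 2.1(i),

$$\|u_{t,l}-p\|^2\le\|u_{t,l-1}-p\|^2-\|u_{t,l}-u_{t,l-1}\|^2-2\langle s_{t,l},u_{t,l}-p\rangle .$$

Sum over $l$ and average over $t$. The last terms add up to $-2\langle\mu,\mathbf D\mathbf u\rangle$, because $\mathbf D$ annihilates the constant array $(p)$. The first assertion now follows from

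$$\|z^+-p\|^2=\|v-p\|^2-\gamma\|Gv\|^2\le\sum_t\beta_t\|u_{t,\ell}-p\|^2-\gamma\|Gv\|^2 .$$

Next put $\Delta_t=\sum_l\|u_{t,l}-u_{t,l-1}\|^2$. Then $\|u_{t,l}-z\|^2\le\ell\Delta_t$ and $\|v-z\|^2\le\ell\sum_t\beta_t\Delta_t$. Therefore

$$\sum_t\beta_t\sum_l\|u_{t,l}-v\|^2\le4\ell^2\sum_t\beta_t\Delta_t .$$

Since $\gamma\|G\|^2\ge1$ whenever $Gv\ne0$, the second assertion follows. □

Now let $L\ge2\ell+1$ and $n=\lfloor L/(2\ell+1)\rfloor$. The state of our scheme is a triple $(z,F,\sigma)$ with $F\in\mathbf H\times H_3$. Initially it is $(z^0,0,1/(4\ell^2n))$.

In one round we perform $n$ consecutive sweeps from $z$, all with the same multiplier $\mu=\sigma F$. They produce arrays $\mathbf u^h$, numbers $\Delta^h$ and a final point $z'$. With $g=\sum_{h=1}^n\mathbf D\mathbf u^h$, the next state is

$$\begin{cases}(z',\,F+g,\,\sigma)&\text{if }\ \sigma\|g\|^2\le\sum_{h=1}^n\Delta^h\quad\text{(the round is accepted)},\\ (z,\,F,\,\sigma/2)&\text{otherwise.}\end{cases}\tag{3.2}$$

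After $R$ rounds the output is $\hat z=E\bar{\mathbf u}$, where $\bar{\mathbf u}$ is the mean of all arrays from accepted rounds. (If there are none, put $\hat z=z^0$.) This is an $(R,L,1)$-method, with $Z$ consisting of $z$ and the vectors $-s_{t,l}$. It does not use $\|A\|$ or $\|B\|$.

**Theorem 3.1** *Let $L\ge2\ell+1$ and $R>R_0:=\lceil\log_2(\chi/(4\ell^2))\rceil$. Then the output of* (3.1)–(3.2) *satisfies*

$$r(\hat z)\le\sqrt{\frac{12\,\ell\chi}{\omega}}\ \frac{d(z^0,\Gamma)}{(R-R_0)\sqrt L}.$$

*In particular, if $\|A\|,\|B\|\le1$ and $L\ge3$, the simultaneous choice gives $r(\hat z)\le7\,d(z^0,\Gamma)/(R\sqrt L)$ for all $R\ge1$.*

*Proof.* Lemma 3.1 gives $\|g\|^2\le n\chi\sum_h\Delta^h$. A round is therefore accepted whenever $\sigma\le1/(n\chi)$. Hence at most $R_0$ rounds are rejected, and $\sigma\ge1/(2n\chi)$ at all times.

Take $p=P_\Gamma z^0$. In an accepted round, Lemma 3.1 yields

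$$\|z'-p\|^2+\sigma\|F+g\|^2\le\|z-p\|^2+\sigma\|F\|^2+\sigma\|g\|^2-\sum_h\Delta^h\le\|z-p\|^2+\sigma\|F\|^2 .$$

A rejected round does not increase $\|z-p\|^2+\sigma\|F\|^2$ either. Thus $\|F\|\le\sqrt{2n\chi}\,d(z^0,\Gamma)$ throughout.

If $R'\ge R-R_0$ rounds are accepted, then at the end $\mathbf D\bar{\mathbf u}=F/(nR')$. By convexity $\bar u_{t,l}\in S_{t,l}$, so that

$$\omega\,r(\hat z)^2\le\|\mathbf D\bar{\mathbf u}\|^2\le\frac{2\chi\,d(z^0,\Gamma)^2}{nR'^2}.$$

It remains to use $n\ge L/(6\ell)$. In the particular case $\|G\|^2\le2$, so $\chi=4$ and $R_0=0$. □

## 4. Cones that trap relaxed projections

**Definition 4.1** Let $\Lambda\ge1$ and $m\ge2$. A *$\Lambda$-trap* in a Euclidean space $Y$ consists of closed convex cones $K_1,\dots,K_m,W$ and unit vectors $a_1,a_2$ such that:

(t1) each $K_i$ has an interior point, and $K_1\cap\dots\cap K_m=\{0\}$;

(t2) $P^\Lambda_{K_i}(W)\subseteq W$ for every $i$;

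(t3) for $i=1,2$, we have $a_i\in K_i\cap W$ and $\langle a_i,w\rangle\ge0$ for all $w\in W$.

So the cones $K_i$ meet only at the origin, yet no string of relaxed projections starting in $W$ can overshoot the origin in the direction $-a_i$. Put

$$m(\Lambda)=\begin{cases}2,&1\le\Lambda<2,\\ 3,&\Lambda=2,\\ \lfloor2\Lambda^3\rfloor+3,&\Lambda>2.\end{cases}$$

**Lemma 4.1** *For every $\Lambda\ge1$ there is a $\Lambda$-trap with $m=m(\Lambda)$.*

*Proof.* **Case 1: $\Lambda<2$.** In the plane, let $W$, $K_1$ and $K_2$ be the sectors with polar angles in $[-\pi/4,\pi/4]$, $[\alpha,2\alpha]$ and $[-2\alpha,-\alpha]$, where $0<\alpha<\pi/8$. Let $a_i$ be any unit vector of $K_i$. Then (t1) and (t3) hold.

A point of $W\setminus K_i$ makes an angle $\psi\le\pi/4+2\alpha$ with the nearest edge of $K_i$. Its image under $P^\Lambda_{K_i}$ makes the angle $\arctan((\Lambda-1)\tan\psi)$ with that edge. The polar angle of the image therefore has modulus at most

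$$2\alpha+\arctan\big((\Lambda-1)\tan(\pi/4+2\alpha)\big).$$

This is less than $\pi/4$ for small $\alpha$, which gives (t2).

**Case 2: $\Lambda=2$.** Take unit vectors $a_1,a_2,a_3\in\mathbb R^3$ at mutual angles $\pi/3$, and put

$$K_i=\Big\{w:\langle a_i,w\rangle\ge\tfrac{\sqrt3}2\|w\|\Big\},\qquad W=\{w:\langle a_j,w\rangle\ge0,\ j=1,2,3\}.$$

The circular cone $K_i$ has half-angle $\pi/6$. Hence $K_i\subseteq W$, and (t3) holds. A common point $w$ of the three cones satisfies

$$\tfrac{3\sqrt3}2\|w\|\le\langle a_1+a_2+a_3,w\rangle\le\sqrt6\,\|w\|,$$

so $w=0$. This proves (t1).

A point of $W\setminus K_i$ makes an angle $\psi\in(\pi/6,\pi/2]$ with $a_i$. Its reflection is its mirror image in the nearest generator of $K_i$, and makes the angle $|\pi/3-\psi|\le\pi/6$ with $a_i$. Thus $P^2_{K_i}(W)\subseteq K_i\subseteq W$.

**Case 3: $\Lambda>2$.** Put $\epsilon=(2\Lambda^3)^{-1/2}$ and $n=\lfloor2\Lambda^3\rfloor+1$. Write the points of $Y=\mathbb R\times\mathbb R^n$ as $(h,v)$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Define $K_1=K_2=Y$, $a_1=a_2=(1,0)$ and

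$$K_{i+2}=\{(h,v):\|v\|\le h,\ v_i\ge\epsilon h\}\quad(1\le i\le n),$$

$$W=\{(h,v):v\ge0,\ \|v\|\le(1+1/\Lambda)h\}.$$

Property (t3) is clear. Property (t1) follows from $\epsilon<1$ and $n\epsilon^2>1$.

For (t2), let $0\ne(h,v)\in W$, and let $(\bar h,\bar v)$ be its projection onto $K_{i+2}$. This projection is nonzero, since $(h,v)$ has positive inner product with $(1,\epsilon e_i)\in K_{i+2}$. By homogeneity we may suppose that $\bar h=1$. The optimality conditions give $\alpha,\nu\ge0$ with

$$h=1-\alpha+\epsilon\nu,\qquad v=(1+\alpha)\bar v-\nu e_i,$$

where $\|\bar v\|=1$ if $\alpha>0$, and $\bar v_i=\epsilon$ if $\nu>0$. From $v\ge0$ we get $\bar v\ge0$ and $\nu\le(1+\alpha)\epsilon$.

We claim that $\alpha\le1/\Lambda$. Suppose that $\alpha>0$, and put $\tau=\alpha-\epsilon\nu$. Then

$$1+\tau=\langle v,\bar v\rangle\le\|v\|\le(1+1/\Lambda)(1-\tau),$$

so $\tau\le1/(2\Lambda)$. Hence $\alpha\le1/(2\Lambda)+(1+\alpha)\epsilon^2$. As $\epsilon^2\le1/(8\Lambda)$, the claim follows. It also gives $(\Lambda-1)\nu\le\Lambda\epsilon$.

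The point $(h^+,v^+)=P^\Lambda_{K_{i+2}}(h,v)$ is given by

$$h^+=1+(\Lambda-1)(\alpha-\epsilon\nu),\qquad v^+=(1-(\Lambda-1)\alpha)\bar v+(\Lambda-1)\nu e_i .$$

Thus $v^+\ge0$ and $h^+\ge1-\Lambda\epsilon^2\ge1-1/(4\Lambda)$. Also $\|v^+\|^2\le1+2\Lambda\epsilon^2+\Lambda^2\epsilon^2\le1+1/\Lambda$. Consequently

$$\|v^+\|\le1+\frac1{2\Lambda}\le\Big(1+\frac1\Lambda\Big)h^+,$$

and $(h^+,v^+)\in W$. □

## 5. A lower bound for string-averaging schemes for the MSSEP

In this section $H_1=H_2=H_3=\ell^2$, $\Lambda\ge1$, $m=m(\Lambda)$ and $N+M\ge m$.

Fix the trap of Lemma 4.1. Choose $c_i\in K_i$ such that $K_i-c_i$ contains the closed unit ball. Adding a positive multiple of $a_i$, we may arrange that $\langle a_i,c_i\rangle\ge2$ for $i=1,2$. The set $K_*=\bigcap_i(K_i-c_i)$ has recession cone $\{0\}$ by (t1), so it is bounded. Let $\varrho\ge2$ bound the norms of its points and of all the $c_i$. These data depend only on $\Lambda$.

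Given integers $R,L\ge1$ and $q\in(0,1)$, put

$$\theta=\frac1{\sqrt{6\Lambda(L+1)}},\qquad\delta_0=1,\qquad\delta_{l+1}=\Lambda\delta_l+(\Lambda+1)\varrho,$$

$$D=3\delta_{L+1}+1,\qquad D'=D+2\varrho/\theta,\qquad b=4RD'q^{-2R}.$$

Let $s_1<\dots<s_{2R}$ be positive integers with gaps of at least $2+\dim Y$. They will be chosen later. The $j$th *block* of $u\in\ell^2$ consists of the $2+\dim Y$ coordinates that follow the $s_j$th one. We write it as

$$u_{(j)}=(\xi_j,\zeta_j,w_j)\in\mathbb R\times\mathbb R\times Y.$$

Let $\iota(j)=1$ for odd $j$ and $\iota(j)=2$ for even $j$. For $1\le k\le2R$ and $1\le i\le m$, let $\Omega_i^k$ be the set of all $u\in\ell^2$ such that

$$w_j+c_i\in K_i\qquad(j\le k),\tag{5.1}$$

$$\langle a_i,w_j+c_i\rangle\ge\theta(2\xi_j-\zeta_j)\qquad(j\le k,\ \iota(j)=i),\tag{5.2}$$

$$\langle a_i,w_j+c_i\rangle\ge\theta(q\xi_j-\xi_{j+1}-D)\qquad(j\le k-1,\ \iota(j)=i),\tag{5.3}$$

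$$\xi_1\ge b\qquad(\text{if }i=2).\tag{5.4}$$

These sets are closed and convex, and decrease as $k$ grows. Inequalities (5.3) are the links of the chain. Inequality (5.2) is the decoy: it implies the corresponding link until $\zeta_j$ has caught up with $\xi_j$. The trap will make this take more than $L$ steps.

Put $m_1=\min\{N,m-1\}$, so that $1\le m-m_1\le M$. Let $\Pi_k$ be problem (1.1) with $A=B=I$ in which the $C_i$ run cyclically through $\Omega^k_1,\dots,\Omega^k_{m_1}$ and the $Q_j$ run cyclically through $\Omega^k_{m_1+1},\dots,\Omega^k_m$. It involves only the first $k$ blocks. Its solutions are the points $[u,u]$ with $u\in\bigcap_i\Omega_i^k$. One such $u$, for every $k$, is the point $u^*$ with

$$\xi_j=q^{j-1}b,\qquad\zeta_j=2q^{j-1}b\qquad(1\le j\le2R)$$

and all other coordinates zero.

**Lemma 5.1** *Problem $\Pi_{2R}$ has $d_0>0$ and the following properties.*

(i) *It is $\kappa$-regular with $\kappa=c_\Lambda\sqrt L/(1-q)$, where $c_\Lambda\ge1$ depends only on $\Lambda$.*

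(ii) *If both components of $z$ satisfy $|\xi_j|\le1$ for all $j>R$, then $d(z,\Gamma)\ge q^Rd_0/7$.*

*Proof.* By (5.4), $d_0>0$. Write $\Omega_i=\Omega_i^{2R}$ and $\Omega=\bigcap_i\Omega_i$.

(i) We begin with a standard scaling argument (cf. [22]). Let $w\in Y$ and $\tau=\max_id(w,K_i-c_i)$. Each $K_i-c_i$ is convex and contains the unit ball, so $w'=w/(1+\tau)$ belongs to $K_*$. Hence $d(w,K_*)\le\tau\|w'\|\le\varrho\tau$.

Now let $u\in\ell^2$ and $\epsilon=(\sum_id(u,\Omega_i)^2)^{1/2}$. Replacing every $w_j$ by $P_{K_*}w_j$ moves $u$ by at most $\varrho\epsilon$ and establishes (5.1).

The inequalities (5.2) that belong to one set $\Omega_i$ have mutually orthogonal normals of length at most $2$. The same is true of (5.3). So, after the replacement, the vectors $(v_j)$ and $(v_j')$ of violations of (5.2) and (5.3) have norms at most $(2+\varrho)\epsilon$. Put

$$h_1=\max\{b-\xi_1,0\}\le\epsilon,\qquad h_{j+1}=qh_j+v_j'/\theta .$$

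Then $\|(h_j)\|\le(3+\varrho)\epsilon/(\theta(1-q))$. Increasing each $\xi_j$ by $h_j$ and each $\zeta_j$ by $2h_j+v_j/\theta$ produces a point of $\Omega$. Therefore

$$d(u,\Omega)\le\frac{(11+5\varrho)\,\epsilon}{\theta(1-q)}.$$

Each $\Omega_i$ makes up a fraction at least $1/(2m)$ of one of the two families. For $z=[x,y]$ it follows that $\sum_id(x,\Omega_i)^2\le4m\,r(z)^2$. Since $d(z,\Gamma)\le\|x-y\|+\sqrt2\,d(x,\Omega)$ and $1/\theta\le\sqrt{12\Lambda L}$, assertion (i) follows.

(ii) For $u\in\Omega$, condition (5.1) gives $\|w_j\|\le\varrho$. Then (5.3) gives $\xi_{j+1}\ge q\xi_j-D'$. By (5.4) and the choice of $b$,

$$\xi_j\ge q^{j-1}b-(j-1)D'\ge\tfrac12q^{j-1}b+1\qquad(j\le2R).$$

With $V=b^2\sum_{j=1}^Rq^{2j-2}$, we obtain $d(z,\Gamma)^2\ge\frac12q^{2R}V$. On the other hand, $d_0^2\le2\|u^*\|^2\le20V$. This proves (ii). □

For $0\le l\le L+1$, consider the increasing family of closed convex cones

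$$U_l=\Big\{(\xi,\zeta,w):\ \xi\ge0,\quad0\le\zeta\le\frac{l}{L+1}\,\xi,\quad w\in W\Big\}.$$

**Lemma 5.2** *For all $i,k$, $u\in\ell^2$, $\lambda\in[0,\Lambda]$ and $0\le l\le L$,*

$$d\big((P^\lambda_{\Omega^k_i}u)_{(k)},U_{l+1}\big)\le\Lambda\,d(u_{(k)},U_l)+(\Lambda+1)\varrho .$$

*Proof.* Put $c=(0,0,c_i)$. We first show that, whatever the other coordinates of $u$ are,

$$u_{(k)}+c\in U_l\quad\Longrightarrow\quad(P^\lambda_{\Omega_i^k}u)_{(k)}+c\in U_{l+1}.\tag{5.5}$$

By convexity it suffices to take $\lambda=\Lambda$. Denote the two triples in (5.5) by $(\xi,\zeta,w)$ and $(\xi^+,\zeta^+,w^+)$.

*Case 1: $i\ne\iota(k)$.* The variable $\zeta_k$ is free in $\Omega_i^k$, and $w_k$ occurs only in (5.1). Thus $\zeta^+=\zeta$ and $w^+=P^\Lambda_{K_i}w\in W$. Increasing $\xi_k$ preserves membership in $\Omega_i^k$, so $\xi^+\ge\xi$ by Lemma 2.1(iii). Hence (5.5) holds.

*Case 2: $i=\iota(k)$.* The $k$th block occurs only in (5.1) and (5.2) with $j=k$, and these involve no other block. So $(\xi,\zeta,w)$ is projected onto

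$$\{(\xi',\zeta',w'):\ w'\in K_i,\ \langle a_i,w'\rangle\ge\theta(2\xi'-\zeta')\}.$$

The linear inequality can be satisfied strictly, so it has a Lagrange multiplier $\nu\ge0$. The projection is

$$\bar\xi=\xi-2\theta\nu,\qquad\bar\zeta=\zeta+\theta\nu,\qquad\bar w=P_{K_i}(w+\nu a_i).$$

If $\nu>0$, the inequality is active. Then (t3) and Lemma 2.1(iii) give

$$\nu\le\langle a_i,w+\nu a_i\rangle\le\langle a_i,\bar w\rangle=\theta(2\bar\xi-\bar\zeta)\le2\theta\xi .$$

Thus $0\le\nu\le2\theta\xi$ in every case, and

$$\xi^+\ge(1-4\Lambda\theta^2)\xi\ge0,\qquad0\le\zeta^+\le\zeta+2\Lambda\theta^2\xi .$$

Since $6\Lambda\theta^2=1/(L+1)$ and $l\le L$, we obtain

$$\frac{l+1}{L+1}\,\xi^+\ge\Big(\frac{l+1}{L+1}-4\Lambda\theta^2\Big)\xi=\Big(\frac l{L+1}+2\Lambda\theta^2\Big)\xi\ge\zeta^+ .$$

Finally, by (t2) and (t3),

$$w^+=w+\Lambda(\bar w-w)=P_{K_i}^\Lambda(w+\nu a_i)+(\Lambda-1)\nu a_i\in W .$$

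This proves (5.5).

For general $u$, change only the $k$th block to obtain $u'$ with $u'_{(k)}+c\in U_l$ and $\|u-u'\|\le d(u_{(k)},U_l)+\varrho$. The assertion follows from (5.5) for $u'$, Lemma 2.1(ii) and $\|c\|\le\varrho$. □

Call a finite set $Z\subset H$ *$s$-small* if both components $u$ of each of its points satisfy $(\sum_{t>s}u_t^2)^{1/2}\le1/(L+1)$.

**Lemma 5.3** *If $Z$ is $s_k$-small, then a round with the set $Z$ receives the same answer on all problems $\Pi_{k'}$ with $k\le k'\le2R$.*

*Proof.* Form the sets $X_l(Z)$ for $\Pi_k$. Let $u_{>k}$ denote the vector of blocks $k+1,\dots,2R$ of $u$. We claim that, for $0\le l\le L$, both components $u$ of every point of $X_l(Z)$ satisfy

$$d(u_{(k)},U_l)\le\delta_l,\qquad\|u_{>k}\|\le\frac{l+1}{L+1}.\tag{5.6}$$

These conditions define convex sets that increase with $l$. They hold for $l=0$ because $0\in U_0$. For the induction, consider the three elementary steps.

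- For (s1), use Lemma 5.2 and the fact that projections onto $\Omega_i^k$ leave $u_{>k}$ unchanged.
- For (s2) with $A=B=I$ and $x\ne y$, we have $0\le\gamma\le1$. The result is $[(1-\gamma)x+\gamma y,\ \gamma x+(1-\gamma)y]$, so convexity applies.
- For (s3), each left-hand side of (5.6) grows by at most $1/(L+1)$, and $\delta_{l+1}\ge\delta_l+1$.

This proves (5.6).

Now let $u$ be a component of a point of $X_L(Z)$. Put $p=P_{\Omega_i^k}u$, and write $(\xi_j,\zeta_j,w_j)$ for the blocks of $p$. We show that $p\in\Omega_i^{k'}$ for $k'>k$.

We have $\|p_{>k}\|\le1$. The set $K_i-c_i$ contains the unit ball, the normals in (5.2) and (5.3) have length at most $2$, and $\langle a_i,c_i\rangle\ge2$ for $i=1,2$. So (5.1)–(5.3) hold for all $j>k$.

There remains (5.3) with $j=k$, when $i=\iota(k)$. Put $\delta=\delta_{L+1}$. Lemma 5.2 gives $d(p_{(k)},U_{L+1})\le\delta$, whence $\xi_k\ge-\delta$ and $\zeta_k\le\xi_k+2\delta$. Using $\xi_{k+1}\ge-1$, we get

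$$2\xi_k-\zeta_k\ge\xi_k-2\delta\ge q\xi_k-3\delta\ge q\xi_k-\xi_{k+1}-D .$$

Thus (5.3) follows from (5.2), which $p$ satisfies.

By Lemma 2.1(iv), the projections of $\Pi_k$ and $\Pi_{k'}$ agree on the components of all points of $X_L(Z)$. Induction on $l\le L$ shows that the two problems generate the same sets $X_l(Z)$. Hence they give the same answer. □

We can now prove the main result.

**Theorem 5.1** *Let $H_1=H_2=H_3=\ell^2$, $\Lambda\ge1$ and $N+M\ge m(\Lambda)$. Let $R,L\ge1$, $\kappa>c_\Lambda\sqrt L$ and $\eta\in(0,1)$. For every $(R,L,\Lambda)$-method there is a $\kappa$-regular problem* (1.1)*, with $A=B=I$ and $d_0>0$, on which*

$$d(\hat z,\Gamma)\ge\frac17\Big(1-\frac{c_\Lambda\sqrt L}{\kappa}\Big)^Rd_0\tag{5.7}$$

*with probability at least $1-\eta$. For $\kappa=2c_\Lambda R\sqrt L$, inequality* (5.7) *implies*

$$r(\hat z)\ge\frac{d_0}{28\,c_\Lambda R\sqrt L}.\tag{5.8}$$

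*Proof.* Put $q=1-c_\Lambda\sqrt L/\kappa$. This fixes all parameters except the positions $s_k$, which we choose successively.

Let $Z_1$ be the first set chosen by the method. For $2\le k\le R$, let $Z_k$ be its $k$th set when it is run on $\Pi_{k-1}$. Let $Z_{R+1}$ consist of its output on $\Pi_R$.

The random finite set $Z_k$ is defined as soon as $s_1,\dots,s_{k-1}$ have been chosen. For every seed it is $s$-small for all large $s$. We can therefore choose an admissible nonrandom $s_k$ such that $Z_k$ is $s_k$-small with probability at least $1-\eta/(R+1)$. Do this for $k=1,\dots,R+1$, and choose the remaining positions in any admissible way.

With probability at least $1-\eta$, all these events occur. Fix such a seed. We claim that, for $k\le R$, the first $k$ rounds are identical on all $\Pi_{k'}$ with $k'\ge k$. For $k=1$ this is Lemma 5.3. If it holds for $k-1$, then the $k$th set chosen is $Z_k$ on every $\Pi_{k'}$ with $k'\ge k-1$. Lemma 5.3 then gives the claim for $k$.

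Consequently the output on $\Pi_{2R}$ equals the output on $\Pi_R$. Since $Z_{R+1}$ is $s_{R+1}$-small, both of its components satisfy $|\xi_j|\le1$ for $j>R$. Lemma 5.1 shows that $\Pi_{2R}$ is $\kappa$-regular and that (5.7) holds.

For $\kappa=2c_\Lambda R\sqrt L$ we have $q^R=(1-1/(2R))^R\ge1/2$. Hence (5.8) follows from $r(\hat z)\ge d(\hat z,\Gamma)/\kappa$. □

**Corollary 5.1** *Let $\Lambda\ge1$, $N+M\ge m(\Lambda)$ and $L\ge3$. Consider all problems* (1.1) *in $\ell^2$ with $\|A\|,\|B\|\le1$ and $d_0>0$.*

(i) *With the infimum taken over all $(R,L,\Lambda)$-methods,*

$$\frac1{28\,c_\Lambda R\sqrt L}\le\inf_{\rm methods}\ \sup_{\rm problems}\frac{\mathbb E\,r(\hat z)}{d_0}\le\frac7{R\sqrt L}.$$

(ii) *Let $\kappa\ge2c_\Lambda\sqrt L$ and $0<\varepsilon\le1/49$. Let $R_*$ be the least $R\ge1$ for which some $(R,L,\Lambda)$-method achieves $d(\hat z,\Gamma)\le\varepsilon d_0$, with probability at least $1/2$, on every $\kappa$-regular problem. Then*

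$$\frac{\kappa}{4c_\Lambda\sqrt L}\,\ln\frac1\varepsilon\le R_*\le\Big\lceil\frac{14\kappa}{\sqrt L}\Big\rceil\Big\lceil\log_2\frac1\varepsilon\Big\rceil .$$

*Proof.* Part (i) follows from Theorem 3.1 and from (5.8) with $\eta\to0$.

For the upper bound in (ii), restart (3.1)–(3.2) from its output after every $\lceil14\kappa/\sqrt L\rceil$ rounds. By Theorem 3.1, each such run at least halves the distance to $\Gamma$. For the lower bound, use (5.7) with $\eta<1/2$, together with $7\varepsilon\le\sqrt\varepsilon$ and $1-t\ge e^{-2t}$ for $0\le t\le1/2$. □

**Remarks.**

1. For relaxation parameters in $[0,2]$, Corollary 5.1 applies whenever $N+M\ge3$. For the unrelaxed projections of (1.3), it applies to all $N,M\ge1$. In both cases the constants do not depend on $N$ or $M$.

2. Rounds of unequal depth do not help. Suppose that a procedure evaluates finitely many points, in $R$ rounds whose adaptively chosen depths add up to at most $T\ge R$. Cutting its rounds into pieces turns it into a $(2R,\lceil T/R\rceil,\Lambda)$-method. Under the hypotheses of Theorem 5.1, it can therefore guarantee $r(\hat z)\le\varepsilon d_0$ only if $RT\ge c\,\varepsilon^{-2}$, where $c>0$ depends only on $\Lambda$. In particular, the accelerated total depth $T=O(1/\varepsilon)$ forces the average depth of a round to remain bounded.

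## 6. Examples

**Example 6.1** *The hard problem cannot be affine.* Let all $C_i$ and $Q_j$ be affine, let $\|A\|,\|B\|\le1$, and put $p=P_\Gamma0$. Then $r(z)^2=\langle J(z-p),z-p\rangle$ for a self-adjoint operator $J$ with $0\le J\le3I$.

Let $\mathcal P$ be the simultaneous mapping. The mapping $\mathcal T=\frac12\mathcal P+\frac12(I-G^*G)$ has depth one, and $\mathcal Tz-p=(I-J/2)(z-p)$. As in the classical theory [12], use the Chebyshev polynomial $T_{2L+1}$ to define

$$\phi(t)=(-1)^L\,\frac{T_{2L+1}(\sqrt{t/3})}{(2L+1)\sqrt{t/3}}=\sum_{l=0}^L\alpha_l(1-t/2)^l .$$

Since $\phi(0)=1$, the point $\hat z=\sum_l\alpha_l\mathcal T^l(0)$ satisfies $\hat z-p=-\phi(J)p$. It is available after one round, and

$$r(\hat z)\le\frac{\sqrt3\,d_0}{2L+1}.$$

Theorem 5.1 shows that, under its hypotheses, no extrapolation formula retains this efficiency for general convex sets.

**Example 6.2** *The number of sets in Theorem 5.1 must exceed $\Lambda$.* Let $A=B=I$ and $\Lambda\ge m:=N+M$. List all the $C_i$ and $Q_j$ as $\Omega_1,\dots,\Omega_m$. Starting from $u_1=\dots=u_m=0$, iterate

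$$u_i^+=\Big(1-\frac1m\Big)u_i+\frac1{m(m-1)}\sum_{j\ne i}P^m_{\Omega_j}u_j .\tag{6.1}$$

The point $[u,u]$ can be taken to $[P^m_{\Omega_j}u,P^m_{\Omega_j}u]$ in three elementary steps: apply the relaxed projection to one component, exchange the components by (s2), and apply it again. So $n$ iterations of (6.1) fit into one round of depth $3n$.

Write $u_i=x+g_i$ and $P_{\Omega_i}u_i=\bar p+b_i$, with $\sum_ig_i=\sum_ib_i=0$. Then (6.1) becomes

$$x^+=\bar p,\qquad g_i^+=g_i-\frac{b_i}{m-1},$$

which is Spingarn's method [23] with multiplier step $1/(m-1)$. Let $[p,p]=P_\Gamma0$. Lemma 2.1(i) gives

$$m\langle x-\bar p,\bar p-p\rangle+\sum_i\langle g_i-b_i,b_i\rangle\ge0 .$$

It follows that $m\|x-p\|^2+(m-1)\sum_i\|g_i\|^2$ does not increase. The means $\bar b_i$ over $n$ iterations therefore satisfy $\sum_i\|\bar b_i\|^2\le m(m-1)\|p\|^2/n^2$. If $\hat x$ is the mean of the points $\bar p$, then $\hat x+\bar b_i\in\Omega_i$, and so

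$$r([\hat x,\hat x])\le\frac{m\,d_0}{n}.$$

Thus (5.8) fails for large $L$ when $\Lambda\ge N+M$. For two sets and $A=B=I$, the critical relaxation parameter is exactly $2$, and the values $m(\Lambda)$ are best possible for $\Lambda\le2$. For $\Lambda>2$, the least number of sets for which Theorem 5.1 holds lies in $(\Lambda,\,2\Lambda^3+3]$; we have not determined it.
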